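# Tight Token-Level Privacy in High-Dimensional Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Text sent to a remote language model can be sanitized by adding Laplace noise to its embeddings and mapping the results back to tokens. Harel, Gilboa and Pinter (2025) proved that their context-aware mechanism of this kind, $d_\chi$-Stencil, is $2\epsilon$-$d_\chi$-private. We show that the final mapping, which that analysis treats as post-processing, can improve the guarantee by an unbounded factor. Consider at most $V$ embeddings of norm at most $R$ in $\mathbb R^\ell$, each having at most $k$ others at cosine similarity above $1/2$. With cosine un-embedding, the worst-case privacy level of the unmodified mechanism is
$$\Theta\Big(\epsilon\cdot\min\Big\{1,\ \sqrt{\tfrac{k+\ln V}{\ell}}+\tfrac{\epsilon R}{\ell}\Big\}\Big).$$
With no assumption on the embedding, the optimal replacement for the factor $2$ is $2\ln2$ for odd windows and $3/2$ for even windows. We also show that the guarantee claimed for cosine distance is false, and we prove a valid substitute.

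## 1 Introduction

A user who queries a hosted language model must hand her text to its operator. A popular local defense perturbs the embedding of each token and then *un-embeds* the noisy vector, replacing it with the closest token of the vocabulary. The protection is measured by $d_\chi$-privacy (Chatzikokolakis et al., 2013), which bounds the log-likelihood ratio of two inputs by a multiple of their distance.

The $d_\chi$-Stencil mechanism of Harel et al. (2025) averages each embedding with those of the surrounding tokens before adding noise with parameter $\epsilon$. Their main theorem states that it is $2\epsilon$-$d_\chi$-private for both Euclidean and cosine distance. Its proof would apply equally to a server that sees the noisy vectors, although the server sees only tokens.

In this work, we determine the privacy of the tokens themselves. Our main observation is that under cosine un-embedding, the rule used in the experiments of Harel et al., the log-probability of an output token is nearly linear in the input. Its slope is $\epsilon$ times the centroid of the token's cell on the unit sphere. We prove that this centroid is short unless the token has very many close neighbors. The resulting guarantee is pure, holds for every input and output, and is $o(\epsilon)$ whenever $k+\ln V+\epsilon R=o(\ell)$ (Theorem 1). It is tight in all parameters, and its leading constant is exact for separated vocabularies (Theorem 3).

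We also treat arbitrary embeddings. We find the optimal replacement for the factor $2$, and we refute and repair the cosine statement. Finally, we show that randomizing a small fraction of the outputs gives a gain from the dimension for every embedding (Theorem 2).

## 2 Accounting for Privacy in Text Mechanisms

Fernandes et al. (2019) and Feyisetan et al. (2020) applied multivariate Laplace noise to single words and proved $\epsilon$-$d_\chi$-privacy. Harel et al. (2025) added context windows. They reduced the analysis to the total weight that a token contributes to all windows, and bounded this weight by $2$. We reuse their reduction. These works, and later ones such as Tian et al. (2026), take no credit for un-embedding.

Asghar et al. (2026) showed that one-dimensional projections of the noise direction are of order $\ell^{-1/2}$, and used this to explain why close neighbors are rarely returned. Joseph et al. (2025) gave a numerical method for the approximate privacy of the same noise without un-embedding. To our knowledge, no earlier result lowers the pure $d_\chi$ level of these mechanisms by a factor that grows with the dimension.

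The closest precedent for our approach is Lebensold et al. (2024). They proved that reporting the largest of several bounded scores under independent Gaussian noise is purely private, although the noisy scores are not. In our setting the scores are dependent, their correlations come from an arbitrary vocabulary, and the noise is not Gaussian.

Our substitute for the cosine statement is a metric form of Gaussian differential privacy (Dong et al., 2022), related to the concentrated geo-privacy of Liang and Yi (2023). Its proof follows the differential approach to shift inequalities (Bobkov, 1999). Mixing with a uniform output to obtain pure privacy is a known device (Balcer and Vadhan, 2018; Lin et al., 2025).

## 3 Context- and Geometry-based Privacy Analysis

### 3.1 The $d_\chi$-Stencil Mechanism

Each of the $V\ge2$ tokens $t$ has a distinct embedding $\mathbf E[t]\in\mathbb R^\ell$, where $\ell\ge2$. Let $R=\max_t\|\mathbf E[t]\|$. An input is a sequence $x=(x_1,\dots,x_N)$ of token embeddings. The mechanism $M$ computes
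$$r_i=\sum_{j=1}^N f_{i,j}x_j$$
and outputs the un-embedding of $r_i+p_i$ for each $i$. The $p_i$ are independent with density proportional to $e^{-\epsilon\|p\|}$. As in the theorem of Harel et al., every position is perturbed.

**Windows.** Let $w$ be nonnegative and nonincreasing, for example a truncated Gaussian.

- An *odd window* has $f_{i,j}=w(|i-j|)/F_i$, with $w(0)>0$. This is the case analyzed by Harel et al.
- An *even window*, which they use experimentally, is centered between two tokens. It has $f_{i,j}=w(|i+\frac12-j|)/F_i$, with $w(\frac12)>0$. Centering at $i-\frac12$ is symmetric.

In both cases $F_i$ is chosen so that $\sum_jf_{i,j}=1$. The *contribution* of position $j$ is $C_j=\sum_if_{i,j}$, and we set $\kappa=\max_jC_j$. Since $\sum_jC_j=N$, we have $\kappa\ge1$.

**Un-embedding.** An un-embedding is any measurable map from $\mathbb R^\ell$ to the vocabulary. We write $P_y(r)$ for the probability that $r+p$ is mapped to the token $y$. For *cosine un-embedding*, we assume that the directions $v_t=\mathbf E[t]/\|\mathbf E[t]\|$ are defined and distinct. Up to null sets, $y$ is then returned on the convex cone
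$$K_y=\{z:\langle z,v_y\rangle\ge\langle z,v_t\rangle\text{ for all }t\},$$
which contains $v_y$ in its interior. If all embeddings have the same norm, this is also the Euclidean nearest-neighbor rule.

**Privacy.** The two distances of interest are
$$d_2(x,x')=\sum_j\|x_j-x'_j\|,\qquad d_C(x,x')=\sum_j\Big(1-\frac{\langle x_j,x'_j\rangle}{\|x_j\|\|x'_j\|}\Big).$$
The *privacy level* $\epsilon^*$ is the least number such that, for all $x,x'$ and all output sequences $\mathbf y$,
$$\Pr[M(x)=\mathbf y]\le e^{\epsilon^*d_2(x,x')}\Pr[M(x')=\mathbf y].$$
The Euclidean part of the theorem of Harel et al. says that $\epsilon^*\le2\epsilon$.

### 3.2 Probabilistic Tools

The direction $\theta=p/\|p\|$ is uniform on the sphere and independent of $\|p\|$. The norm has a gamma law with shape $\ell$ and rate $\epsilon$, so $\mathbb E[1/\|p\|]=\epsilon/(\ell-1)$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^\ell$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. The expected norm $m_d$ of a standard Gaussian vector in $\mathbb R^d$ satisfies $\sqrt{d-1}\le m_d\le\sqrt d$.

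We use two standard facts.

**(P)** (Prékopa, 1973.) If $X$ has a log-concave density and $B$ is convex, then $r\mapsto\Pr[r+X\in B]$ is log-concave.

**(J)** Suppose that $\mathbb E e^{\langle b,Y\rangle}\le e^{\|b\|^2/2}$ for all $b$, and that $\phi\in[0,1]$ is a random variable with mean $h>0$. Then $\|\mathbb E[\phi Y]\|/h\le\sqrt{2\ln(1/h)}$.

To see (J), take $b=\mathbb E[\phi Y]/h$. Jensen's inequality gives $he^{\|b\|^2}\le\mathbb E[\phi e^{\langle b,Y\rangle}]\le e^{\|b\|^2/2}$.

### 3.3 Euclidean Privacy of $d_\chi$-Stencil

Our main result is Theorem 1, and three lemmas lead to it. The first concerns the window, the second the noise, and the third the vocabulary.

**Lemma 1.** *Odd windows have $\kappa<2\ln2$, and even windows have $\kappa\le3/2$. Neither constant can be lowered.*

*Proof.* Fix $j$ and let $a=j-1$. For an odd window, set $w_s=w(s)$ and $b=N-j$. For an even window, set $w_s=w(s-\frac12)$ and $b=N-j+1$. The partial sums $G(s)=w_1+\dots+w_s$ are nondecreasing and subadditive. Let
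$$n=\min(a,b),\qquad g=G(n),\qquad h=G(\max(a,b)).$$

*Odd windows.* Let $T=F_j=w_0+g+h$. For $s\ge1$, row $j\pm s$, when it exists, gives position $j$ the weight $w_s$ and has normalizer $w_0+G(a\pm s)+G(b\mp s)$. By monotonicity and subadditivity, this normalizer is at least $T-G(s)$ and also at least $w_0+h$. We use the first bound for $s\le n$ and the second for $s>n$:
$$C_j\le\frac{w_0}{T}+2\sum_{s=1}^n\frac{w_s}{T-G(s)}+\frac{h-g}{w_0+h}.$$
The interval $I_s=[T-G(s)-\frac{w_0}2,\ T-G(s-1)-\frac{w_0}2]$ has length $w_s$. Its midpoint is at most $T-G(s)$, because $w_s\le w_0$. Convexity of $1/u$ therefore gives $w_s/(T-G(s))\le\int_{I_s}du/u$. Also $w_0/(2T)<\int_{T-w_0/2}^Tdu/u$.

These intervals tile $[h+\frac{w_0}2,T]$. With $\lambda=(g+\frac{w_0}2)/(h+\frac{w_0}2)\le1$, we obtain
$$C_j<2\ln(1+\lambda)+1-\lambda\le2\ln2,$$
since the middle expression increases on $[0,1]$.

*Even windows.* Here $F_i=G(i)+G(N-i)\ge h$. Rows $a+s$ for $1\le s\le b$, and rows $a+1-s$ for $1\le s\le a$, give position $j$ the weight $w_s$. Their normalizers are at least $g+h-G(s)$ and $g+h-G(s-1)$, respectively. With $\psi(u)=1/(g+h-u)$,
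$$C_j\le\sum_{s=1}^nw_s\big[\psi(G(s-1))+\psi(G(s))\big]+\frac{h-g}{h}.$$
Bound the convex function $\psi$ by its chord over $[0,g]$. The trapezoid rule is exact for the chord, so the sum is at most $g[\psi(0)+\psi(g)]$. Hence $C_j\le1+g/(g+h)\le3/2$.

*Sharpness.* A uniform odd window of radius $n$ on $N=2n+1$ positions has
$$C_{n+1}=\frac1{2n+1}+2\sum_{s=n+1}^{2n}\frac1s\ \longrightarrow\ 2\ln2.$$
Truncated Gaussian weights approach this window as their width grows. The even window of size two has $C_N=3/2$ for $N\ge2$. ∎

For cosine un-embedding, define the *centroid* of a token by
$$c_y=\mathbb E[\theta\mid\theta\in K_y]=\frac1{m_\ell}\,\mathbb E[Z\mid Z\in K_y].$$
The next lemma shows that $\ln P_y$ is close to an affine function with slope $\epsilon c_y$.

**Lemma 2.** *Under cosine un-embedding, for every token $y$ and all $r,r'$ of norm at most $R$,*
$$\Big|\ln\frac{P_y(r)}{P_y(r')}-\epsilon\langle c_y,r-r'\rangle\Big|\le\frac{2\epsilon^2R}{\ell-1}\,\|r-r'\|.$$

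*Proof.* Let $\lambda=\epsilon^2/(\ell-1)$ and
$$D(r)=\ln P_y(0)+\epsilon\langle c_y,r\rangle-\ln P_y(r),\qquad r\in\mathbb R^\ell.$$
This function is finite, vanishes at $0$, and is convex by (P).

Comparing densities gives
$$\frac{P_y(r)}{P_y(0)}=\mathbb E\big[e^{\epsilon(\|p\|-\|p-r\|)}\mid p\in K_y\big].$$
By the inequality of arithmetic and geometric means,
$$\|p-r\|\le\frac{\|p\|^2+\|p-r\|^2}{2\|p\|}=\|p\|-\langle\theta,r\rangle+\frac{\|r\|^2}{2\|p\|}.$$
Because $K_y$ is a cone, conditioning on it does not change the law of $\|p\|$. Jensen's inequality thus yields $D(r)\le\frac\lambda2\|r\|^2$. For $s>0$, convexity gives $D(r)\ge-D(-sr)/s\ge-\frac{\lambda s}2\|r\|^2$. Letting $s\to0$ shows that $D\ge0$.

Now let $g$ be a subgradient of $D$ at $r$. Then
$$\frac{\|g\|^2}{2\lambda}\ge D(g/\lambda)\ge D(r)+\langle g,g/\lambda-r\rangle\ge\frac{\|g\|^2}{\lambda}-\|g\|\|r\|.$$
Hence $\|g\|\le2\lambda\|r\|$, and $D$ is $2\lambda R$-Lipschitz on the ball of radius $R$. ∎

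It remains to bound the centroids. For $\alpha\in(0,\pi/2)$, let $k(\alpha)$ be the maximum, over tokens, of the number of other tokens at angle less than $2\alpha$ from it. Near-duplicate tokens can make a cell arbitrarily thin, so we cannot argue through a lower bound on its measure. We instead condition on the constraints that close tokens impose.

**Lemma 3.** *For every token $y$ and every $\alpha\in(0,\pi/2)$,*
$$\|c_y\|\le B_\alpha:=\frac{\cot\alpha\,\sqrt{2\ln(4V)}+(1+\csc\alpha)\sqrt{k(\alpha)}+3}{\sqrt{\ell-1}}.$$

*Proof.* For a convex set $B$ with nonempty interior, let
$$H_B(z)=\ln\Pr[z+Z\in B],\qquad g_B(z)=\mathbb E[Z\mid z+Z\in B].$$
Differentiating the Gaussian density gives $\nabla H_B=g_B$ and $\nabla^2H_B(z)=\operatorname{Cov}(Z\mid z+Z\in B)-I$. This Hessian is at least $-I$, and it is at most $0$ by (P). Thus $g_B$ is $1$-Lipschitz. Concavity of $H_B$ also gives
$$\mathbb E\big[e^{\langle b,Z\rangle}\mid z+Z\in B\big]=e^{\|b\|^2/2+H_B(z+b)-H_B(z)}\le e^{\|b\|^2/2+\langle b,g_B(z)\rangle}.\tag{1}$$

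Write $v=v_y$ and $k=k(\alpha)$. For $t\ne y$, write $v_t=\cos(2\alpha_t)v+\sin(2\alpha_t)u_t$, where $\alpha_t\in(0,\pi/2]$ and $u_t\perp v$ is a unit vector. The constraint that $t$ imposes on $z\in K_y$ is
$$\langle z,n_t\rangle\le0,\qquad n_t=\cot(\alpha_t)\,u_t-v.\tag{2}$$
Call $t$ *close* if $\alpha_t<\alpha$, and *far* otherwise. Let $B\supseteq K_y$ be the cone defined by the close constraints alone, and set
$$\tau=\cot\alpha\,\sqrt{2\ln(4V)}+\sqrt{2\ln4}+\csc\alpha\,\sqrt k.$$
Let $Q$ be the law of $Z$ conditioned on $\tau v+Z\in B$, and let $g=g_B(\tau v)$ be its mean.

*Close constraints.* The conditioning event says that $\langle Z,n_t\rangle\le\tau$ for all close $t$. It depends only on the projection $Z^\circ$ of $Z$ onto the span of these $n_t$, which has dimension at most $k$. Given the direction of $Z^\circ$, the event only bounds $\|Z^\circ\|$ from above. Therefore
$$\|g\|=\|\mathbb E_QZ^\circ\|\le\mathbb E_Q\|Z^\circ\|\le\mathbb E\|Z^\circ\|\le\sqrt k.$$

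*Far constraints.* Let $Y=Z-g$. By (1), $Q[\langle Y,u\rangle>s]\le e^{-s^2/2}$ for all unit vectors $u$ and all $s>0$. So with $Q$-probability at least $1/2$, we have both $-\langle Y,v\rangle\le\sqrt{2\ln4}$ and $\langle Y,u_t\rangle\le\sqrt{2\ln(4V)}$ for all far $t$.

A far token has $0\le\cot\alpha_t\le\cot\alpha$ and $\|n_t\|\le\csc\alpha$. On the event just described, it therefore satisfies
$$\langle Z,n_t\rangle=\langle Y,n_t\rangle+\langle g,n_t\rangle\le\tau.$$
Thus $Q[\tau v+Z\in K_y]\ge1/2$, and (J) gives $\|g_{K_y}(\tau v)-g\|\le\sqrt{2\ln2}$.

Since $g_{K_y}$ is $1$-Lipschitz,
$$m_\ell\|c_y\|=\|g_{K_y}(0)\|\le\tau+\sqrt k+\sqrt{2\ln2}.$$
The lemma follows from $\sqrt{2\ln4}+\sqrt{2\ln2}<3$ and $m_\ell\ge\sqrt{\ell-1}$. ∎

The privacy of a particular vocabulary is governed by the alignment of its centroids with the differences between its embeddings:
$$\Lambda=\max_y\ \max_{t\ne t'}\frac{\langle c_y,\mathbf E[t]-\mathbf E[t']\rangle}{\|\mathbf E[t]-\mathbf E[t']\|}\in[0,1].$$

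**Theorem 1.** *For all $N$, all $\ell\ge2$, all $\epsilon>0$ and every embedding, $d_\chi$-Stencil satisfies the following, where $\kappa<2\ln2$ for odd windows and $\kappa\le3/2$ for even windows.*

*(a) Under any un-embedding, $\epsilon^*\le\kappa\epsilon$.*

*(b) Under cosine un-embedding,*
$$\Big|\frac{\epsilon^*}{\kappa\epsilon}-\Lambda\Big|\le\frac{2\epsilon R}{\ell-1},\qquad\text{and}\qquad\Lambda\le\inf_\alpha B_\alpha.$$

*(c) Under cosine un-embedding, if each token has at most $k$ others at cosine similarity above $1/2$, then*
$$\epsilon^*\le\kappa\epsilon\cdot\min\Big\{1,\ \frac{\sqrt{6\ln(4V)}+3\sqrt k+3}{\sqrt{\ell-1}}+\frac{2\epsilon R}{\ell-1}\Big\}.$$

*Proof.* There are three steps: the bound for general un-embeddings, the upper bound in (b), and the lower bound in (b). The noise density is positive, so an output that is impossible for one input is impossible for all. For any other output, independence shows that the privacy loss is
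$$\mathcal L=\ln\frac{\Pr[M(x)=\mathbf y]}{\Pr[M(x')=\mathbf y]}=\sum_i\ln\frac{P_{y_i}(r_i)}{P_{y_i}(r'_i)}.$$

The first step is the argument of Harel et al. By the triangle inequality, $\ln P_y$ is $\epsilon$-Lipschitz. Hence
$$\mathcal L\le\epsilon\sum_{i,j}f_{i,j}\|x_j-x'_j\|\le\kappa\epsilon\,d_2(x,x').$$
Together with Lemma 1, this proves (a).

For the second step, let $\delta=2\epsilon R/(\ell-1)$. The vectors $r_i,r'_i$ are convex combinations of embeddings, so Lemma 2 applies and gives
$$\mathcal L\le\epsilon\sum_{i,j}f_{i,j}\big(\langle c_{y_i},x_j-x'_j\rangle+\delta\|x_j-x'_j\|\big)\le\kappa\epsilon(\Lambda+\delta)\,d_2(x,x').$$

For the third step, choose $y,t,t'$ attaining $\Lambda$ and a position $j$ with $C_j=\kappa$. Let $x$ and $x'$ differ only at $j$, where they equal $\mathbf E[t]$ and $\mathbf E[t']$, and let $\mathbf y=(y,\dots,y)$. Then $r_i-r'_i=f_{i,j}(x_j-x'_j)$, and Lemma 2 gives $\mathcal L\ge\kappa\epsilon(\Lambda-\delta)\,d_2(x,x')$.

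Lemma 3 gives $\Lambda\le B_\alpha$, which completes (b). Part (c) follows from (a) and (b) with $\alpha=\pi/6$. ∎

**Remark 1.** A window of size one has $\kappa=1$. Theorem 1 therefore also improves the standard guarantee $\epsilon$ for the word-level mechanism of Feyisetan et al. (2020), when it is run with normalized embeddings or with cosine un-embedding.

### 3.4 Cosine Privacy and Arbitrary Embeddings

The proof of Harel et al. for $d_C$ observes that $d_C\le d_2$ on the unit sphere, but the substitution made there requires the opposite inequality. No larger constant repairs the statement.

**Proposition 1.** *For every $\ell\ge2$, $N$, $\epsilon$, window and constant $C$, there is a vocabulary of two unit vectors on which $d_\chi$-Stencil is not $C$-$d_\chi$-private for $d_C$, under either cosine or Euclidean un-embedding.*

*Proof.* Take unit vectors $v,v'$ at distance $\rho$, and the constant inputs $x=(v,\dots,v)$ and $x'=(v',\dots,v')$. A single coordinate of the noise has a continuous symmetric density, with some value $\zeta>0$ at zero.

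As $\rho\to0$, each position returns $v$ with probability $\frac12+\frac{\zeta\rho}2+o(\rho)$ under $x$, and $\frac12-\frac{\zeta\rho}2+o(\rho)$ under $x'$. The constant output $v$ therefore has privacy loss $(2+o(1))N\zeta\rho$, whereas $d_C(x,x')=N\rho^2/2$. ∎

Cosine distance is a squared Euclidean distance, so it is better suited to a Gaussian notion of privacy. The following lemma supplies such a guarantee for any un-embedding.

**Lemma 4.** *Let $\phi:(\mathbb R^\ell)^n\to[0,1]$ be measurable. Suppose that $h(r)=\mathbb E\,\phi(r_1+p_1,\dots,r_n+p_n)$ is not identically $0$ or $1$. Then $\Phi^{-1}\circ h$ is $(\epsilon/m_\ell)$-Lipschitz for the Euclidean norm of $\mathbb R^{n\ell}$. If $h\ge h_0>0$ everywhere, then $\ln h$ is $(\epsilon/m_\ell)\sqrt{2\ln(1/h_0)}$-Lipschitz.*

*Proof.* The noise density is positive, so $0<h<1$ everywhere. Its logarithm is Lipschitz and almost everywhere differentiable, so we may differentiate under the integral. Abbreviating $\phi(r+p)$ to $\phi$, the derivative in a unit direction $\Delta$ is
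$$\partial_\Delta h=\epsilon\,\mathbb E\Big[\phi\sum_i\langle\Delta_i,\theta_i\rangle\Big].\tag{3}$$
Draw $\rho_1,\dots,\rho_n$ with the law of $\|Z\|$, independently of each other and of the noise. The vectors $\rho_i\theta_i$ are independent standard Gaussians, so $W=\sum_i\langle\Delta_i,\rho_i\theta_i\rangle$ is standard normal. Averaging over the $\rho_i$ shows that $\partial_\Delta h=(\epsilon/m_\ell)\,\mathbb E[\phi W]$.

With $q=\Phi^{-1}(1-h)$,
$$\mathbb E[\phi W]\le qh+\mathbb E(W-q)_+=\varphi(q)=\varphi(\Phi^{-1}(h)).$$
The same holds for $-W$, and the chain rule gives the first claim. The second follows by bounding $|\mathbb E[\phi W]|/h$ with (J). ∎

**Theorem 2.** *The following hold for every embedding and every un-embedding.*

*(a) For all inputs $x,x'$ and every set $S$ of outputs,*
$$\Pr[M(x)\in S]\le\Phi\big(\Phi^{-1}(\Pr[M(x')\in S])+\mu\big),\qquad\mu=\frac{\epsilon}{m_\ell}\Big(\kappa\sum_j\|x_j-x'_j\|^2\Big)^{1/2}.$$
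*For unit embeddings, $\mu\le\epsilon\sqrt{2\kappa\,d_C(x,x')/(\ell-1)}$.*

*(b) Suppose that each output token is independently replaced, with probability $\beta\in(0,1)$, by a uniformly random token. The resulting mechanism has pure privacy level*
$$\epsilon^*\le\kappa\epsilon\sqrt{\frac{2\ln(V/\beta)}{\ell-1}}.$$

*Proof.* By convexity,
$$\sum_i\|r_i-r'_i\|^2\le\sum_{i,j}f_{i,j}\|x_j-x'_j\|^2\le\kappa\sum_j\|x_j-x'_j\|^2.$$
For unit vectors the last sum equals $2d_C(x,x')$. Part (a) now follows from Lemma 4 with $n=N$, the cases of probability $0$ or $1$ being trivial.

In (b), each token has probability at least $\beta/V$ at each position. Apply Lemma 4 with $n=1$ and $h_0=\beta/V$, and use the resulting Lipschitz constant in the first step of the proof of Theorem 1. ∎

**Remark 2.** The factor $1/m_\ell$ in (a) is optimal. Applying (3) to a half-space gives $\zeta=\epsilon\varphi(0)/m_\ell$. In Proposition 1 with $N=1$, the two values of $\Phi^{-1}$ therefore differ by $(1+o(1))\epsilon\rho/m_\ell$.

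## 4 Lower Bounds

We now show that Theorem 1 is tight. Each vocabulary constructed below consists of vectors of equal norm, so the lower bounds hold for both cosine and Euclidean un-embedding.

### 4.1 Vocabularies with Long Centroids

**Lemma 5.**

*(i) For $0\le n\le\ell-1$, there are vocabularies of $2n+2$ unit vectors with $k(\pi/6)\le2n$ and $\Lambda\ge(1-\eta)\,m_{n+1}/m_\ell$, for any $\eta>0$.*

*(ii) Fix $\alpha\in(0,\pi/4)$, and let $V\to\infty$ with $\ln V=o(\ell)$. There are vocabularies of $V$ unit vectors with $k(\alpha)=0$ and $\Lambda\ge(1-o(1))\cot\alpha\,\sqrt{2\ln V/\ell}$.*

*Proof.* Both vocabularies consist of $v$, $-v$ and the vectors $\cos(2\omega)v+\sin(2\omega)u$, where $u$ ranges over a set $U$ of unit vectors orthogonal to $v$. Write $Z=Z_0v+Z'$ with $Z'\perp v$. By (2), $Z$ lies in the cell $K$ of $v$ exactly when
$$Z_0\ge X\cot\omega,\qquad X=\max\big(\{0\}\cup\{\langle Z',u\rangle:u\in U\}\big).$$
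Since $\pm v$ are both tokens, $\Lambda\ge\langle c,v\rangle$, where $c$ is the centroid of $K$.

(i) Let $U$ consist of $n$ orthonormal vectors and their negatives. Let $Z^\circ$ be the projection of $Z$ onto the span of $v$ and $U$. The event $Z\in K$ depends only on the direction of $Z^\circ$, and it implies $Z_0\ge\|Z^\circ\|/\sqrt{1+n\tan^2\omega}$. Hence
$$\langle c,v\rangle\ge\frac{m_{n+1}}{m_\ell\sqrt{1+n\tan^2\omega}}.$$
Take $\omega$ small. Then $-v$ is far from every other token, so $k(\pi/6)\le2n$.

(ii) Take $\omega=\alpha$, and let $U$ consist of $V-2$ independent uniform unit vectors in $v^\perp$. All angles are at least $2\alpha$ provided that distinct members of $U$ have inner product at most $s_0=\cos2\alpha/(1+\cos2\alpha)>0$. A cap $\{u:\langle u,u'\rangle\ge s_0\}$ of the unit sphere in $\mathbb R^{\ell-1}$ has measure at most $e^{-(\ell-1)s_0^2/2}$ (Ball, 1997). A union bound over pairs shows that $k(\alpha)=0$ with probability $1-o(1)$.

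Fix $\eta\in(0,1)$ and set $s=(1-\eta)\sqrt{2\ln V/\ell}$. Let $\nu$ be the measure of a cap $\{u:\langle u,u'\rangle\ge s\}$, and let $Z''$ be standard Gaussian in $\mathbb R^{\ell-2}$. Since $\bar\Phi$ is convex and decreasing on $[0,\infty)$,
$$\nu=\mathbb E\,\bar\Phi\Big(\frac{s\|Z''\|}{\sqrt{1-s^2}}\Big)\ge\bar\Phi\Big(\frac{s\sqrt\ell}{\sqrt{1-s^2}}\Big)=V^{-(1-\eta)^2-o(1)}.$$
Consider the event $A=\{X<s\|Z'\|\}$. Averaged over $U$, it has probability $(1-\nu)^{V-2}\le e^{-V^\eta}$ for large $V$. By Markov's inequality, we can fix $U$ so that $k(\alpha)=0$ and $\Pr[A]\le2e^{-V^\eta}$.

The Gaussian maximal inequality gives $\mathbb EX\le\sqrt{2\ln V}$, so
$$\Pr[Z\in K]=\mathbb E\,\bar\Phi(X\cot\alpha)\ge\bar\Phi\big(\cot\alpha\,\sqrt{2\ln V}\big)=V^{-O(1)}.$$
Thus $\Pr[A\mid Z\in K]=o(1)$. On the event $Z\in K$ we have $Z_0\ge0$, and if $A$ fails as well, then $Z_0\ge s\cot\alpha\,\|Z'\|$. Therefore
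$$\langle c,v\rangle=\mathbb E\Big[\frac{Z_0}{\|Z\|}\ \Big|\ Z\in K\Big]\ge(1-o(1))\frac{s\cot\alpha}{\sqrt{1+s^2\cot^2\alpha}}.$$
Since $s\to0$ and $\eta$ is arbitrary, the claim follows. ∎

### 4.2 Optimality of the Guarantee

**Theorem 3.** *The following hold for every $N$ and every window.*

*(a) For all $\ell\ge2$ and $\epsilon>0$, the supremum of $\epsilon^*$ over embeddings is exactly $\kappa\epsilon$. Hence $2\ln2$ and $3/2$ are the optimal universal factors for odd and even windows.*

*(b) There is an absolute constant $c_0>0$ with the following property. For all $\ell\ge2$, $V\ge2$, $0\le k\le V-2$ and $\epsilon,R>0$, some vocabulary of at most $V$ vectors of norm $R$ has $k(\pi/6)\le k$ and*
$$\epsilon^*\ge c_0\,\epsilon\cdot\min\Big\{1,\ \sqrt{\frac{k+\ln V}{\ell}}+\frac{\epsilon R}{\ell}\Big\}.$$

*(c) Fix $\alpha\in(0,\pi/4)$. Let $V\to\infty$ with $\ln V=o(\ell)$ and $\epsilon=o(\sqrt{\ell\ln V})$. Over vocabularies of $V$ unit vectors with pairwise angles at least $2\alpha$, the supremum of $\epsilon^*$ is*
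$$(1+o(1))\,\kappa\epsilon\cot\alpha\,\sqrt{\frac{2\ln V}{\ell}}.$$

*Proof.* Rescaling a vocabulary does not change $\Lambda$. For (a), use Lemma 5(i) with $n=\ell-1$, and let $R\to0$ in Theorem 1(b). Part (c) combines Theorem 1(b) with Lemma 5(ii). We prove (b) in three steps, writing $\gtrsim$ for inequality up to an absolute constant.

The first step finds an admissible vocabulary with
$$\Lambda\gtrsim\min\big\{1,\sqrt{(k+\ln V)/\ell}\big\}.\tag{4}$$
Lemma 5(i) with $n=\min(\lfloor k/2\rfloor,\ell-1)$ gives $\Lambda\gtrsim\min\{1,\sqrt{(k+1)/\ell}\}$.

Lemma 5(ii) with $\alpha=\pi/6$ provides an absolute integer $V_0\ge2$ and an absolute $\delta_0>0$ with the following property. Whenever $V_0\le V'\le e^{\delta_0\ell}$, some vocabulary of $V'$ tokens has $k(\pi/6)=0$ and $\Lambda\ge\sqrt{\ln V'/\ell}$. Take $V'=\min(V,\lfloor e^{\delta_0\ell}\rfloor)$. If $V'\ge V_0$, this gives $\Lambda\gtrsim\min\{1,\sqrt{\ln V/\ell}\}$. If $V'<V_0$, that minimum is $O(\ell^{-1/2})$, and the first construction already attains it. The better of the two constructions satisfies (4).

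The second step treats the vocabulary $\{Rv,-Rv\}$. Let $q=\Pr[\langle p,v\rangle\ge R]$. Comparing the two constant inputs on a constant output gives $\epsilon^*\ge\frac1{2R}\ln\frac{1-q}q$.

To bound $q$, we use the known representation of $\epsilon p$ as $\sqrt\xi\,Z$, where $\xi\sim\chi^2_{\ell+1}$ is independent of $Z$. Indeed, both vectors are rotation invariant, and by the duplication formula both norms have the gamma moments $\Gamma(\ell+s)/\Gamma(\ell)$. For $0<b<1$,
$$q=\mathbb E\,\bar\Phi\Big(\frac{\epsilon R}{\sqrt\xi}\Big)\le\tfrac12\mathbb E\,e^{-\epsilon^2R^2/(2\xi)}\le\tfrac12\mathbb E\,e^{-b\epsilon R+b^2\xi/2}=\tfrac12e^{-b\epsilon R}(1-b^2)^{-(\ell+1)/2}.$$
Take $b=\frac12\min\{1,\epsilon R/(\ell+1)\}$. Since $-\ln(1-b^2)\le\frac43b^2$, we get
$$q\le\tfrac12\exp\Big(-\frac{\epsilon R}3\min\Big\{1,\frac{\epsilon R}{\ell+1}\Big\}\Big).\tag{5}$$
Consequently $\epsilon^*\ge\frac\epsilon6\min\{1,\epsilon R/(\ell+1)\}$ for this vocabulary.

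The third step chooses between the two. Scale the vocabulary of (4) to norm $R$. If $\Lambda\ge4\epsilon R/(\ell-1)$, then Theorem 1(b) gives $\epsilon^*\ge\epsilon\Lambda/2$, which suffices. Otherwise $\min\{1,\epsilon R/(\ell+1)\}\ge\Lambda/12$, and the two-token vocabulary suffices. ∎

## 5 Parameter Study

The numbers in this section are evaluations of the formulas above. We report no experiments.

### 5.1 Impact of the Window

Harel et al. study Gaussian weights on a window of size $9$ with $\sigma=0.5$, $0.75$ and $1.0$. For inputs of at least $17$ tokens, these give $\kappa\approx1.01$, $1.06$ and $1.07$. The window therefore costs very little, and Lemma 1 caps the cost for all other weights and input lengths.

### 5.2 Impact of $\epsilon$

For separated vocabularies, the term $\epsilon R/\ell$ stays small throughout the useful range of $\epsilon$. Take unit embeddings with $k(\pi/6)=0$ and $\ln V=o(\ell)$, and a window of size one. A token changes only if the noise has a component of at least $1/2$ along one of $V-1$ fixed directions.

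By (5) and a union bound, this has probability at most $1/V$ once $\epsilon=5\sqrt{(\ell+1)\ln V}$. For all smaller $\epsilon$, Theorem 1 gives $\epsilon^*=O(\epsilon\sqrt{\ln V/\ell})$.

### 5.3 Impact of the Dimension $\ell$

The closed form in Theorem 1(c) needs a large dimension. For GloVe, with $\ell=300$ and $V=2.2\cdot10^6$, it reduces to $\kappa\epsilon$ once $k\ge3$.

Theorem 2(b) does not depend on $k$. Randomizing one output in a thousand gives $\epsilon^*\le0.38\,\kappa\epsilon$ for GloVe. With the window above and $\sigma=0.75$, this is less than $0.41\,\epsilon$, compared with the earlier $2\epsilon$. For $\ell=4096$ and $V=128{,}000$, the same randomization gives $\epsilon^*\le0.1\,\kappa\epsilon$.

## 6 Conclusion

We determined the worst-case privacy level of $d_\chi$-Stencil exactly over arbitrary embeddings. Under cosine un-embedding, we determined it up to a constant factor as a function of the dimension, the vocabulary size, the number of close neighbors and the noise level. The latter result shows that un-embedding is itself a source of privacy. The cosine guarantee fails in its original form but holds in a Gaussian form. For Euclidean un-embedding with unequal norms, Theorems 1(a) and 2 apply, but a characterization like Theorem 1(b) remains open.
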